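# Which Symmetric Hadamard Manifolds Carry a Bregman Proximal Method that Solves Every Monotone VIP?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a Bregman function can be chosen on a Hadamard manifold so that the associated proximal point method solves every monotone Variational Inequality Problem (VIP). For smooth Bregman functions with positive definite Hessian, we answer this on every symmetric Hadamard manifold except $\mathbb H^2\times\mathbb R$: such a choice exists if and only if the curvature is constant.

On hyperbolic space the function $\cosh d(o,\cdot)$ works. For maximal monotone vector fields with full domain the method is well defined, and it converges whenever a solution exists and the parameters satisfy $\sum\lambda_k^{-2}=\infty$. On a symmetric Hadamard manifold of dimension at least four and nonconstant curvature, every Bregman function of the above class produces a periodic sequence for some smooth strongly monotone vector field.

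**Keywords:** Proximal point methods, Bregman distances, Hadamard manifolds, symmetric spaces, monotone vector fields, periodic orbits.

## 1 Introduction

Variational inequalities give a common language to convex minimization, saddle point and Nash equilibrium problems. Németh [11] formulated them on a Hadamard manifold $M$. For a closed convex set $X\subset M$ and a multivalued vector field $V$, one seeks $x^*\in X$ and $v^*\in V(x^*)$ with

$$(VIP)\qquad \langle v^*,\exp_{x^*}^{-1}x\rangle\ge 0,\quad\forall x\in X.$$

In Euclidean space, monotone problems are solved by the proximal point method [2, 14] and by its versions with Bregman distances [3, 6]. Li, López and Martín-Márquez [10] extended the first method to Hadamard manifolds. Papa Quiroz and Oliveira [13], continuing [12], proposed an extension of the second. They associate with a strictly convex function $h$ the distance

$$D_h(x,y)=h(x)-h(y)-\langle \operatorname{grad}h(y),\exp_y^{-1}x\rangle \tag{1.1}$$

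and use the iteration

$$0\in V(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k). \tag{1.2}$$

On a curved manifold the method of [10] is not a special case of (1.2).

The analysis in [13] assumes that the last term of (1.1) is affine in $x$. This is false in the presence of curvature, as shown by Cruz Neto et al. [5], Kristály et al. [9] and Wang, Li and Yao [17]. Later works go around the difficulty. Ferreira et al. [7] change the distance, using Busemann functions. Sharma and Reich [16] keep (1.1) in a related scheme for equilibrium problems, under a convexity hypothesis that has to be verified problem by problem. These results do not say whether (1.2) itself can be saved. Since the user of the method chooses $h$ but not $V$, the natural question is the following.

*On which Hadamard manifolds is there at least one Bregman function for which (1.2) solves every monotone problem?*

In the present work we answer it for symmetric Hadamard manifolds other than $\mathbb H^2\times\mathbb R$. We consider *regular* Bregman functions, meaning smooth ones with positive definite Hessian, and prove three results.

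**a)** On the hyperbolic space $\mathbb H^n$, take $h=\cosh d(o,\cdot)$ and a maximal monotone $V$ with full domain. The iterates are uniquely defined. They converge to a solution if one exists and $\sum\lambda_k^{-2}=\infty$ (Theorem 5.1).

**b)** Let $M$ be symmetric, of dimension at least four and of nonconstant curvature. For every regular $h$, with any zone, there is a smooth strongly monotone field on which (1.2) is periodic (Theorem 6.2). This covers positive definite matrices of order at least three with the affine-invariant metric. It also covers complex hyperbolic spaces of complex dimension at least two, and products of hyperbolic spaces, the natural setting of the Nash problems in [13].

**c)** On $\mathbb H^n$ with $n\ge4$, a regular $h$ with zone $\mathbb H^n$ and minimizer $o$ produces such cycles unless it is a function of $d(o,\cdot)$ (Theorem 6.3).

Results b) and c) come from a pointwise obstruction that holds on every Hadamard manifold of dimension at least four (Theorem 6.1). For short steps, (1.2) follows the flow $\operatorname{Hess}h\,(\dot x)=-V(x)$, whose Euclidean gradient version is studied in [1]. We build closed orbits of this flow from a $1:2$ resonance, a classical device of perturbation theory [15]. The construction can fail only if $\nabla\operatorname{Hess}h$ has one of two special forms, and we show that the curvature excludes both.

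Section 2 collects geometric and algebraic facts. Section 3 studies the third derivative of a Bregman function, and Section 4 states the algorithm. Section 5 proves convergence on $\mathbb H^n$. Section 6 constructs the cycles and gives the classification, and Section 7 concludes.

## 2 Some Facts on Riemannian Geometry

We put $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. All tensors, including the metric, are extended complex multilinearly. We need three curvature tensors:

$$R(X,e)e=-\langle e,e\rangle X+\langle X,e\rangle e\qquad\text{on }\mathbb H^n, \tag{2.3}$$

$$R(X,e)e=-\langle e,e\rangle X+\langle X,e\rangle e-3\langle X,Je\rangle Je\qquad\text{on }\mathbb{CH}^2, \tag{2.4}$$

$$R(X,e)e=-\langle X,Je\rangle Je\qquad\text{on }\mathbb H^2\times\mathbb R. \tag{2.5}$$

In (2.4), $J$ is the complex structure of the complex hyperbolic plane. In (2.5), $J$ rotates horizontal vectors by $\pi/2$ and annihilates the unit vertical vector $\partial_t$.

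**Lemma 2.1** *Let $M$ be a symmetric Hadamard manifold of nonconstant curvature. Through each point passes a totally geodesic submanifold homothetic to $\mathbb H^2\times\mathbb R$ or to $\mathbb{CH}^2$.*

**Proof.** We use the standard structure theory [8]. In rank at least two, a restricted root gives a totally geodesic hyperbolic plane. A nonzero vector in the kernel of that root gives the factor $\mathbb R$. In rank one, $M$ is a complex, quaternionic or octonionic hyperbolic space of dimension at least two over its algebra, and each of these contains $\mathbb{CH}^2$. ∎

A vector field $V$ is *monotone* if $\langle a,\exp_x^{-1}y\rangle+\langle b,\exp_y^{-1}x\rangle\le0$ for all $a\in V(x)$ and $b\in V(y)$. A smooth field is *strongly monotone* if $\langle\nabla_wV,w\rangle\ge m\|w\|^2$ for all $w$ and some constant $m>0$. A maximal monotone field with full domain is upper semicontinuous and has compact convex values [10, Section 3].

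For the rest of this section we fix a Euclidean space of dimension $n\ge3$ and a positive definite operator $H$ on it. We write $H(e,f)=\langle He,f\rangle$. A complex vector $e$ is *isotropic* if $H(e,e)=0$. The isotropic vectors form an irreducible cone that spans the complexified space. A polynomial is therefore either divisible by $H(e,e)$ or nonzero on a dense subset of this cone.

**Lemma 2.2** *Let $n\ge4$ and let $v\neq0$ be a real vector. Let $J$ be an orthogonal complex structure and $\eta$ a real linear form. Suppose that*

$$Y(e):=\langle e,e\rangle v-\langle v,e\rangle e+\eta(e)Je\ \in\ \mathbb C\,He$$

*for every isotropic $e$. Then $\eta=0$ and $H=\beta I+\rho\,v\otimes v$ for some real $\beta,\rho$. The conclusion on $H$ also holds when the term containing $J$ is absent.*

**Proof.** For real $H$-orthonormal vectors $e_1,e_2,f$ we have $\langle Y(e_1+ie_2),f\rangle=0$. Hence the quadratic form $\langle Y(\cdot),f\rangle$ is a multiple of $H$ on the $H$-orthogonal complement of $f$. Since $\langle Y(f),f\rangle=0$, taking a trace shows that the multiple is $\langle z,f\rangle$, where $z=\frac1{n-1}\sum_jY(e_j)$ for an $H$-orthonormal basis $\{e_j\}$. Thus $Y(e)-H(e,e)z$ is parallel to $He$ for every real $e$. Pairing with $e$ gives

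$$Y(e)=H(e,e)z-\langle z,e\rangle He .$$

As $n\ge4$, some real $e\ne0$ satisfies $\langle v,e\rangle=\langle z,e\rangle=\eta(e)=0$. This shows that $z=\kappa v$ with $\kappa>0$. With $N=\kappa H-I$, the identity becomes

$$\eta(e)Je=\langle Ne,e\rangle v-\langle v,e\rangle Ne .$$

For generic $e\perp v$ the vectors $Je$ and $v$ are independent, so $\eta(e)$ and $\langle Ne,e\rangle$ vanish on $v^\perp$. Therefore $\eta=c\langle v,\cdot\rangle$ and $N=u\otimes v+v\otimes u$ for some number $c$ and vector $u$. Substituting and cancelling $\langle v,e\rangle$, we obtain

$$cJe=\langle u,e\rangle v-\langle v,e\rangle u .$$

The right side has rank at most two. Hence $c=0$ and $u$ is parallel to $v$. The argument without $J$ is the same. ∎

Let $P(X;Y,Z)$ be a real trilinear form that is symmetric in $Y,Z$. We consider two conditions on it:

**(C)** $P(f;e,e)=P(e;e,f)$ for all complex $e,f$ with $H(e,e)=H(e,f)=0$;

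**(K)** $P(e;e,e)=0$ for all isotropic $e$.

We call $(e,f)$ a *standard pair* if $e=(e_1+ie_2)/\sqrt2$ and $f=(e_3+ie_4)/\sqrt2$, with $e_1,\dots,e_4$ real and $H$-orthonormal.

**Lemma 2.3** *Let $n\ge4$. Suppose that $P(e;e,f)$ and $P(f;e,e)$ are linearly dependent over $\mathbb R$ for every standard pair. Then (C) or (K) holds.*

**Proof.** Put $\sigma(e)=P(e;e,e)$ and $T(X,Y;Z)=P(X;Y,Z)-P(Y;X,Z)$. The hypothesis says that

$$P(e;e,f)\,T(f',e';e')=P(e';e',f')\,T(f,e;e) \tag{2.6}$$

when $(e,f)$ is standard, $e'=\bar e$ and $f'=\bar f$.

Fix a standard pair. Let $\mathcal O$ be the orbit of $(e,f,\bar e,\bar f)$ under the complex special orthogonal group of $H$. A holomorphic function on this group that vanishes on the real subgroup vanishes identically. So (2.6) holds on $\mathcal O$.

On $\mathcal O$ we have $H(e,e')=H(f,f')=1$, and all other products vanish. Hence the substitutions

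$$(e,\ f+ae,\ e'-af',\ f')\qquad\text{and}\qquad(e,\ f,\ e'-bf,\ f'+be)$$

are induced by unipotent isometries, and they preserve $\mathcal O$. Apply the first one to (2.6) and compare the coefficients of $a^2$. This gives, on $\mathcal O$,

$$-\sigma(e)\,T(f',e';f')=\sigma(f')\,T(f,e;e).$$

Apply the second one to this identity and compare the coefficients of $b^3$. We get $-\sigma(e)T(f,e;e)=\sigma(e)T(f,e;e)$. Thus

$$\sigma(e)\,T(f,e;e)=0\quad\text{for every standard pair.}$$

Suppose that (K) fails. Then $\sigma\neq0$ on a dense set of isotropic vectors. Each of them is a multiple of some $e=(e_1+ie_2)/\sqrt2$. The vectors $f$ that complete $e$ to a standard pair span, together with $e$, the $H$-orthogonal complement of $e$. So $T(\cdot,e;e)$ is proportional to $H(e,\cdot)$. By continuity this holds for all nonzero isotropic $e$, which is (C). ∎

## 3 Bregman Distances on Hadamard Manifolds

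Let $S\subset M$ be nonempty, open and convex. As in [13], a *Bregman function with zone $S$* is a continuous strictly convex function $h$ on $\bar S$, of class $C^1$ on $S$, such that:

- the sublevel sets of $D_h(\cdot,y)$ and of $D_h(x,\cdot)$ are bounded;
- $y^k\to y^*$ implies $D_h(y^*,y^k)\to0$;
- $y^k\to y^*$ and $D_h(z^k,y^k)\to0$, with $\{z^k\}$ bounded, imply $z^k\to y^*$.

**Definition 3.1** *A Bregman function is* regular *if it is of class $C^\infty$ and has positive definite Hessian on its zone.*

For any smooth $h$ with positive definite Hessian we write

$$v=\operatorname{grad}h,\qquad H=\operatorname{Hess}h,\qquad P(X;Y,Z)=(\nabla_XH)(Y,Z).$$

The zeros of $v$ are isolated. Conditions (C) and (K) now make sense at each point. They say that $H$ is a Codazzi tensor, respectively a Killing tensor, to first order and up to a scalar factor. Both are closed conditions. They are unchanged by rescaling the metric and are inherited by totally geodesic submanifolds.

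The Ricci identity reads

$$P(X;Y,Z)-P(Y;X,Z)=R(X,Y,v,Z). \tag{3.7}$$

Hence (C) means that $R(v,e)e\in\mathbb C\,He$ for all isotropic $e$. In dimension at least three, (K) holds on an open set exactly when

$$P(e;e,e)=3\theta(e)H(e,e) \tag{3.8}$$

for a smooth real one-form $\theta$ on that set. We then put $Be=He-\theta(e)v$.

**Lemma 3.1** *Let $M$ be symmetric, of dimension at least two, and let (3.8) hold on an open set $U$.*

**i.** *We have $R(Be,e)e\in\mathbb C\,He$ for every isotropic $e$.*

**ii.** *If $M$ has negative curvature, there is no nonempty open subset of $U$ on which $B$ is a scalar operator at every point.*

**iii.** *If $M$ has negative curvature, then $\theta\ne0$ on a dense subset of $U$.*

**Proof.** Put $r=R(f,e,v,e)$ and $Q=\theta(f)H(e,e)+2\theta(e)H(e,f)$. Polarizing (3.8) and using (3.7), we find

$$P(e;e,f)=Q-\tfrac13r,\qquad P(f;e,e)=Q+\tfrac23r. \tag{3.9}$$

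**i.** Differentiate (3.8) and (3.9), using $\nabla R=0$:

$$(\nabla_fP)(e;e,e)=3(\nabla_f\theta)(e)H(e,e)+3\theta(e)\big(Q+\tfrac23r\big),$$

$$\begin{aligned}(\nabla_eP)(f;e,e)={}&\big[(\nabla_e\theta)(f)+3\theta(e)\theta(f)\big]H(e,e)+2(\nabla_e\theta)(e)H(e,f)\\&+2\theta(e)\big(Q-\tfrac13r\big)+\tfrac23R(f,e,He,e).\end{aligned}$$

By the Ricci identity for $H$, the first expression minus the second equals $2R(f,e,He,e)$. Therefore

$$\tfrac83R(f,e,Be,e)=H(e,e)\Lambda(e,f)-H(e,f)\Lambda(e,e), \tag{3.10}$$

where $\Lambda(e,f)=3(\nabla_f\theta)(e)-(\nabla_e\theta)(f)-2\theta(e)\theta(f)$. The right side vanishes when $H(e,e)=H(e,f)=0$, which proves i.

**ii.** Suppose that $B=\beta I$ on an open set, where we may assume $v\ne0$. The symmetry of $H$ gives $\theta=\rho\,dh$ and $H=\beta\langle\cdot,\cdot\rangle+\rho\,dh\otimes dh$. Let $w\perp v$ be a unit vector. Differentiating the formula for $H$ gives

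$$P(w;w,v)=\rho\beta\|v\|^2=\beta\theta(v).$$

On the other hand, (3.9) gives $P(w;w,v)=\beta\theta(v)-\frac13R(v,w,v,w)$. So the plane spanned by $v$ and $w$ has zero curvature, a contradiction.

**iii.** If $\theta=0$ on an open set, then (3.10) gives $R(He,e)e=0$ there for all real $e$. By negative curvature, $He$ is parallel to $e$. Thus $B=H$ is scalar, contrary to ii. ∎

**Proposition 3.1** *Let $h$ be smooth, with positive definite Hessian, on a nonempty open subset $U$ of $\mathbb H^2\times\mathbb R$ or of $\mathbb{CH}^2$. Then at some point of $U$ neither (C) nor (K) holds.*

**Proof.** Assume that one of the two conditions holds at each point.

*The case $\mathbb H^2\times\mathbb R$.* Let $e$ be isotropic with $H(e,\partial_t)\ne0$; such vectors are dense in the isotropic cone. Then $He$ is not horizontal, and $Je\neq0$. By (2.5), $R(X,e)e\in\mathbb C\,He$ forces $\langle X,Je\rangle=0$.

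Thus (C) forces $v$ to be vertical. As $H$ is positive definite, $v$ is not vertical on a dense open set, and (K) holds on that set. By Lemma 3.1 i, the quadratic form $\langle Be,Je\rangle$ vanishes on the isotropic cone, so it is a multiple of $H(e,e)$. It also vanishes at $e=\partial_t$, so it is zero.

Hence, for horizontal $e$, the horizontal part of $Be$ is parallel to $e$. In other words, the restriction of $h$ to a horizontal leaf $\mathbb H^2$ satisfies (3.8) with a scalar operator $B$. This contradicts Lemma 3.1 ii.

*The case $\mathbb{CH}^2$.* By (2.4) and Lemma 2.2, applied with $\eta=3\langle v,J\cdot\rangle$, condition (C) fails wherever $v\neq0$. So (K) holds there. By Lemma 3.1 iii we may pass to an open set on which $v\ne0$ and $\theta\neq0$. For isotropic $e$, Lemma 3.1 i and (2.4) give

$$\theta(e)\big[\langle e,e\rangle v-\langle v,e\rangle e\big]-3\langle Be,Je\rangle Je\ \in\ \mathbb C\,He. \tag{3.11}$$

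The real operator $H^{-1}J$ has no real eigenvalue, so its eigenspaces have complex dimension at most two. The isotropic cone of the three-dimensional space $\ker\theta$ is irreducible and spans that space. Hence $Je\notin\mathbb C\,He$ on a dense subset of this cone. By (3.11), $\langle Be,Je\rangle$ vanishes on it. Consequently

$$\langle Be,Je\rangle=c\,H(e,e)+\theta(e)\eta_0(e) \tag{3.12}$$

for a constant $c$ and a linear form $\eta_0$.

Insert (3.12) in (3.11) and cancel $\theta(e)$, which is nonzero on a dense set of isotropic vectors. Lemma 2.2 gives $\eta_0=0$ and $H=\beta I+\rho\,v\otimes v$. Now (3.12) reads

$$\big(\rho\langle v,e\rangle-\theta(e)\big)\langle v,Je\rangle=c\,H(e,e).$$

Since $H$ is definite, $c=0$ and $\theta=\rho\langle v,\cdot\rangle$. Thus $B=\beta I$, which again contradicts Lemma 3.1 ii. ∎

**Proposition 3.2** *Let $n\ge4$ and let $h$ be a regular Bregman function with zone $\mathbb H^n$ and minimizer $o$. If (C) or (K) holds at each point, then $h$ is a function of $d(o,\cdot)$.*

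**Proof.** The set where (C) fails is open, and (K) holds on it. If it were nonempty, it would contain a point with $\theta\neq0$, by Lemma 3.1 iii. At that point, Lemma 3.1 i and (2.3) give $\theta(e)R(v,e)e\in\mathbb C\,He$ for isotropic $e$, which implies (C). So (C) holds everywhere.

By Lemma 2.2, $\nabla_vv=Hv$ is parallel to $v$ away from $o$. Hence the gradient curves of $h$ are reparametrized geodesics. The sublevel sets of $h$ are compact and $o$ is its only critical point, so these curves tend to $o$ in backward time. Therefore $v$ is radial, and $h$ is constant on the spheres centered at $o$. ∎

## 4 The Algorithm

Let $h$ be a Bregman function with zone $S$. As in [13], $\partial$ denotes the Fenchel subdifferential: $a\in\partial f(x)$ means that $f(z)\ge f(x)+\langle a,\exp_x^{-1}z\rangle$ for all $z\in\bar S$. We write $\operatorname{grad}D_h(x,y)$ for the gradient in the first variable.

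**PBM Algorithm**

**Initialization:** Choose positive parameters $\{\lambda_k\}$ and a point $x^0\in X\cap S$.

**Main Steps:** For $k=1,2,\dots$, find $x^k\in X\cap \bar S$, $v^k\in V(x^k)$ and $a^k\in\partial D_h(\cdot,x^{k-1})(x^k)$ such that

$$\langle v^k+\lambda_ka^k,\exp_{x^k}^{-1}z\rangle\ge0,\quad\forall z\in X. \tag{4.13}$$

**Remark 4.1** *If $X=M$, or if $x^k$ is interior to $X$, then (4.13) is exactly (1.2). We use the form (4.13) so that the convergence theorem also covers constraints. All our counterexamples have $X=M$.*

## 5 Convergence on the Hyperbolic Space

In this section $M=\mathbb H^n$ and $h=\cosh d(o,\cdot)$, so that $\operatorname{Hess}h=h\langle\cdot,\cdot\rangle$. Since $h\ge1$, we have $D_h(x,y)\ge\frac12d^2(x,y)$. It follows that $h$ is a regular Bregman function with zone $\mathbb H^n$.

**Lemma 5.1** *Let $y\in\mathbb H^n$, and let $\partial_r$ be the unit radial field centered at $y$.*

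**i.** *$D_h(\cdot,y)$ has positive definite Hessian.*

**ii.** *At distance $r>0$ from $y$ we have $\partial_rD_h(\cdot,y)\ge r$. The angle $\psi$ between $\operatorname{grad}D_h(\cdot,y)$ and $\partial_r$ satisfies $\tan\psi\le\frac23\tanh(r/2)$.*

**Proof.** Write $x=\exp_y(ru)$ with $\|u\|=1$. Let $v=\operatorname{grad}h(y)$, and note that $\|v\|<h(y)$. Put $\langle v,u\rangle=c\|v\|$ and $s=\sqrt{1-c^2}$, taking $c=0$ if $v=0$. Solving $h''=h$ along the geodesic gives $h(x)=h(y)\cosh r+\langle v,u\rangle\sinh r$. Hence

$$D_h(x,y)=h(y)(\cosh r-1)+\langle v,u\rangle(\sinh r-r). \tag{5.14}$$

For $a\ge|b|$, the identity $(a+cb)^2-s^2(a^2-b^2)=(b+ca)^2$ gives

$$a+cb\ge s\sqrt{a^2-b^2}. \tag{5.15}$$

**i.** The function $\ell(x)=\langle v,\exp_y^{-1}x\rangle=r\langle v,u\rangle$ has zero Hessian at $y$. For $r>0$, write $w=w_0\partial_r+w_1$ with $w_1\perp\partial_r$, and transport $w_1$ to $y$. In polar coordinates,

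$$\operatorname{Hess}\ell(w,w)=-2\alpha\,w_0\langle v,w_1\rangle+\beta\,c\|v\|\,\|w_1\|^2,$$

where

$$\alpha=-\Big(\frac r{\sinh r}\Big)'=\frac{\int_0^r t\sinh t\,dt}{\sinh^2r},\qquad \beta=\coth r-\frac r{\sinh^2r}=\frac{2\int_0^r\sinh^2t\,dt}{\sinh^2r}.$$

From $\sinh t\le(t/r)\sinh r$, $t\le\cosh t$ and $r\le\sinh r$ we get

$$0\le\alpha\le\min\{r/3,\,1/2\},\qquad\tanh(r/2)\le\beta\le2r/3 .$$

Let $N=\cosh r+c\sinh r$, so that $h(x)>\|v\|N$. By (5.15), $s^2\le\min\{1,N^2\}\le N$. The quantity $N-c\beta$ is affine in $c$. It is at least $1$ for $c=1$, and at least $e^{-r}+\tanh(r/2)\ge\frac12$ for $c=-1$. Hence, for $w\ne0$,

$$\operatorname{Hess}D_h(\cdot,y)(w,w)>\|v\|\Big(Nw_0^2-s|w_0|\,\|w_1\|+\tfrac12\|w_1\|^2\Big)\ge0 .$$

**ii.** The first claim follows from $h''\ge1$ along unit speed geodesics. Put $\sigma=\sinh(r/2)$ and $m=1-r/\sinh r$. By (5.14) and (5.15), the radial component of the gradient is at least

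$$\|v\|\big(\sinh r+c(\cosh r-1)\big)\ge2\sigma s\|v\| .$$

The orthogonal component has norm $ms\|v\|$, so $\tan\psi\le m/(2\sigma)$. Integrating $\alpha\le r/3$ gives $m\le r^2/6$, and so $m\le\min\{1,\frac23\sigma^2\}$. Therefore

$$\frac{\tan^2\psi}{\tanh^2(r/2)}\le\frac{m^2}{4\sigma^4}+\frac{m^2}{4\sigma^2}\le\frac19+\frac16<\frac49 .\qquad∎$$

**Theorem 5.1** *Let $X\subset\mathbb H^n$ be nonempty, closed and convex, and let $V$ be maximal monotone with domain $\mathbb H^n$. With $h=\cosh d(o,\cdot)$, each iterate of the PBM Algorithm exists and is unique. Every solution $x^*$ of the (VIP) satisfies*

$$\frac{2+\cosh d(x^k,x^{k-1})}3\,\cosh d(x^k,x^*)\le\cosh d(x^{k-1},x^*). \tag{5.16}$$

*If a solution exists and $\sum_k\lambda_k^{-2}=\infty$, then $\{x^k\}$ converges to a solution.*

**Proof.** Let $y=x^{k-1}$. By Lemma 5.1 i, the subdifferential of $D_h(\cdot,y)$ is its gradient, and $F=V+\lambda_k\operatorname{grad}D_h(\cdot,y)$ is strictly monotone. This gives uniqueness.

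For existence we use the following Euclidean result [4]. If $K$ is nonempty, compact and convex, and $F$ is upper semicontinuous with nonempty compact convex values, then there are $x\in K$ and $a\in F(x)$ with $a\cdot(z-x)\ge0$ for all $z\in K$.

In the Klein model, convex sets are Euclidean convex and $\exp_x^{-1}z$ is a positive multiple of $z-x$. Regarding the values of $F$ as covectors, we can therefore solve (4.13) on $K=X\cap\bar B(y,R)$. Fix $v_0\in V(y)$. Testing with $z=y$, and using monotonicity and Lemma 5.1 ii, gives $\lambda_kd(x,y)\le\|v_0\|$. For large $R$ the solution thus lies inside the ball, and by convexity it solves (4.13) on $X$.

Now let $x^*$ be a solution, and put $r_k=d(x^k,x^{k-1})$ and $\rho=d(x^k,x^*)$. Inequality (5.16) is immediate if $r_k\rho=0$, so assume otherwise. Monotonicity gives $\langle v^k,\exp_{x^k}^{-1}x^*\rangle\le0$. Then (4.13) gives

$$\langle\operatorname{grad}D_h(x^k,x^{k-1}),\exp_{x^k}^{-1}x^*\rangle\ge0 .$$

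So the angle $\vartheta$ at $x^k$ between $x^{k-1}$ and $x^*$ is at least $\pi/2-\psi$. By Lemma 5.1 ii, $\cos\vartheta\le\frac23\tanh(r_k/2)$. The hyperbolic law of cosines yields

$$\begin{aligned}\cosh d(x^{k-1},x^*)&=\cosh\rho\cosh r_k-\sinh\rho\sinh r_k\cos\vartheta\\&\ge\cosh\rho\,\big(\cosh r_k-\tfrac23(\cosh r_k-1)\big),\end{aligned}$$

which is (5.16).

It follows that $\{x^k\}$ is bounded and $\sum r_k^2<\infty$. On bounded sets $\|a^k\|\le Cr_k$. Since $\sum\lambda_k^{-2}=\infty$, we have $\lambda_ka^k\to0$ along a subsequence. Along a further subsequence, $x^k\to\bar x$ and $v^k\to\bar v\in V(\bar x)$. Passing to the limit in (4.13) shows that $\bar x$ is a solution. By (5.16), $d(x^k,\bar x)$ is nonincreasing, so the whole sequence converges to $\bar x$. ∎

The condition on $\{\lambda_k\}$ is the one introduced by Brézis and Lions [2] for Hilbert spaces.

## 6 Cycles for Strongly Monotone Vector Fields

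**Definition 6.1** *A regular Bregman function with zone $S$* cycles *in a nonempty open set $U\subset S$ if the following holds for every $\lambda>0$. There are a smooth strongly monotone field $V$ on $M$, whose unique zero lies in $U$, and a point $x^0\in U$, such that iteration (1.2) with $\lambda_k=\lambda$ has exactly one solution at each step and generates a nonconstant periodic sequence in $U$.*

**Theorem 6.1** *Let $M$ be any Hadamard manifold of dimension $n\ge4$, and let $h$ be a regular Bregman function with zone $S$. If neither (C) nor (K) holds at $p\in S$, then $h$ cycles in every neighborhood $U\subset S$ of $p$.*

**Proof.** Take normal coordinates $y$ at $p$, based on an $H$-orthonormal basis. Then

$$H_y=I+P(y;\cdot,\cdot)+O(|y|^2),$$

and the Christoffel symbols are $O(|y|)$. We represent a vector field by its dual one-form $\nu$. Its monotonicity is then governed by

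$$(\nabla_w\nu)(w)=(\partial_w\nu)(w)+O(|y|\,|\nu|\,|w|^2). \tag{6.17}$$

*Step 1: a resonant curve.* By Lemma 2.3 there is a standard pair $(e,f)$ for which $a=P(e;e,f)$ and $b=P(f;e,e)$ are independent over $\mathbb R$. Multiplying $f$ by a complex number of modulus one, we arrange that

$$\operatorname{Im}(b-2a)>0,\qquad\operatorname{Im}a>0 .$$

Let $E$ be the real four-dimensional space spanned by the real and imaginary parts of $e$ and $f$. Define real matrices $A$ and $A_1$ by

$$Ae=-ie,\qquad Af=2if,\qquad A|_{E^\perp}=I,$$

$$A_1e=i(\bar b-2\bar a)\,e,\qquad A_1f=i\bar a\,f,\qquad A_1|_{E^\perp}=0 .$$

The matrix $A$ is skew on $E$. On the two planes of $E$, the symmetric part of $A_1$ equals $\operatorname{Im}(b-2a)$ and $\operatorname{Im}a$, respectively. Hence the symmetric part of $A+\varepsilon A_1$ is at least $c\varepsilon I$, for some $c>0$ and all small $\varepsilon>0$.

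The embedded closed curve

$$y_1(t)=\mathrm e^{it}e+\mathrm e^{-it}\bar e+\mathrm e^{-2it}f+\mathrm e^{2it}\bar f$$

solves $\dot y_1+Ay_1=0$. Consider the equation

$$\dot y_2+Ay_2=-P(y_1;\dot y_1,\cdot)-A_1y_1. \tag{6.18}$$

It has a real trigonometric polynomial solution provided that two Fourier coefficients of its right side vanish. These are the coefficient of $\mathrm e^{it}$ paired with $\bar e$, and the coefficient of $\mathrm e^{-2it}$ paired with $\bar f$. For $P(y_1;\dot y_1,\cdot)$ they are

$$2iP(\bar e;\bar f,\bar e)-iP(\bar f;\bar e,\bar e)=i(2\bar a-\bar b)\qquad\text{and}\qquad-iP(\bar e;\bar e,\bar f)=-i\bar a .$$

The term $A_1y_1$ cancels both. So a solution $y_2$ exists.

*Step 2: a closed orbit.* Put $\gamma=\varepsilon y_1+\varepsilon^2y_2$. By (6.18),

$$H_\gamma\dot\gamma+(A+\varepsilon A_1)\gamma=O(\varepsilon^3)\quad\text{in the }C^1\text{ norm in }t .$$

The curves $\gamma/\varepsilon$ converge smoothly to the embedding $y_1$. Using a tubular neighborhood, we extend this residual to a smooth one-form $\nu_0$ with $|\nu_0|=O(\varepsilon^3)$ and $|\partial\nu_0|=O(\varepsilon^2)$. Then $\nu=(A+\varepsilon A_1)y-\nu_0$ satisfies

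$$H_\gamma\dot\gamma=-\nu(\gamma).$$

Choose $r$, a fixed multiple of $\varepsilon$, such that $\gamma\subset B(p,r)$. By (6.17), on $\bar B(p,3r)$ we have

$$(\nabla_w\nu)(w)\ge\big(c\varepsilon-O(\varepsilon^2)\big)|w|^2 .$$

Fix $\varepsilon$ so small that this coefficient is positive and the ball lies in $U$.

*Step 3: a global field.* Let $\chi$ be a cutoff equal to $1$ on $\bar B(p,2r)$ and supported in $B(p,3r)$. Let $\varphi$ be a smooth convex function that vanishes on $[0,r^2]$ and has $\varphi'>0$ on $(r^2,\infty)$. With $\nu^\sharp$ the vector field dual to $\nu$, put

$$V_0=\chi\,\nu^\sharp+L\operatorname{grad}\varphi\big(d^2(p,\cdot)\big).$$

On a Hadamard manifold, the Hessian of $\varphi(d^2(p,\cdot))$ is at least $2\varphi'$ times the metric. So, for large $L$, the field $V_0$ is strongly monotone on $M$ and points outward on $\partial B(p,2r)$. It still satisfies $V_0(\gamma)=-H\dot\gamma$.

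*Step 4: discretization.* The field $\operatorname{grad}D_h(x,y)$ is smooth and vanishes for $x=y$, where its derivative in $x$ is $H$. Take $\tau=2\pi/m$ with $m$ a large integer. As $m\to\infty$,

$$W_\tau(t):=-\tau^{-1}\operatorname{grad}D_h\big(\gamma(t),\gamma(t-\tau)\big)\ \longrightarrow\ -H\dot\gamma(t)=V_0(\gamma(t))$$

in $C^1$. Hence a $C^1$-small perturbation $V_\tau$ of $V_0$, supported in $B(p,r)$, satisfies $V_\tau(\gamma(t))=W_\tau(t)$. It is strongly monotone and points outward on $\partial B(p,2r)$, so its unique zero lies in $U$. With $V=\lambda\tau V_\tau$, the $m$-periodic sequence $x^k=\gamma(k\tau)$ satisfies

$$V(x^k)+\lambda\operatorname{grad}D_h(x^k,x^{k-1})=0 .$$

*Step 5: the algorithm follows this sequence.* There are $r_0,\mu>0$ such that, for all $y\in\gamma$, we have $\bar B(y,r_0)\subset S$ and $\operatorname{Hess}D_h(\cdot,y)\ge2\mu$ on this ball. The function $D_h(\cdot,y)$ is convex along geodesics issuing from $y$. Therefore

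$$D_h(z,y)\ge\mu r_0\,d(z,y)\quad\text{for }z\in\bar S,\ d(z,y)\ge r_0. \tag{6.19}$$

Take $y=x^{k-1}$. The quantities $d(x^k,y)$, $D_h(x^k,y)$ and $\operatorname{grad}D_h(x^k,y)$ are all $O(\tau)$. For small $\tau$, this gradient is therefore a Fenchel subgradient: the required inequality follows from convexity inside the ball and from (6.19) outside it. So $x^k$ solves (1.2).

Conversely, let $x$ be any solution of (1.2) from $y$. The subgradient inequality at $y$ and monotonicity give

$$D_h(x,y)\le\tau\langle V_\tau(x),\exp_x^{-1}y\rangle\le\tau\|V_\tau(y)\|\,d(x,y).$$

For small $\tau$, (6.19) forces $x\in B(y,r_0)$. On this ball $V+\lambda\operatorname{grad}D_h(\cdot,y)$ is strictly monotone, so $x=x^k$. ∎

**Remark 6.1** *The cycles do not depend on the choice of subdifferential. Step 4 uses only the first-order behavior of $\operatorname{grad}D_h$ on the diagonal. It therefore also produces a periodic sequence if $\partial D_h$ is replaced by the gradient, or by the expression used in [13], namely $\operatorname{grad}h(x)$ minus the parallel transport of $\operatorname{grad}h(y)$.*

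**Theorem 6.2** *Let $M$ be a symmetric Hadamard manifold of dimension at least four and of nonconstant curvature. Then every regular Bregman function cycles in every nonempty open subset of its zone.*

**Proof.** Let $U$ be such a subset. By Lemma 2.1, $U$ meets a totally geodesic submanifold $\Sigma$ homothetic to $\mathbb H^2\times\mathbb R$ or to $\mathbb{CH}^2$. By Proposition 3.1, the restriction of $h$ to $\Sigma$ violates both (C) and (K) at some point of $U\cap\Sigma$. Then $h$ itself violates both at that point, and Theorem 6.1 applies. ∎

**Theorem 6.3** *Let $n\ge4$ and let $h$ be a regular Bregman function with zone $\mathbb H^n$ and minimizer $o$. If $h$ is not a function of $d(o,\cdot)$, then it cycles in $\mathbb H^n$.*

**Proof.** Combine Proposition 3.2 and Theorem 6.1. ∎

**Corollary 6.1** *Let $M$ be a symmetric Hadamard manifold that is not homothetic to $\mathbb H^2\times\mathbb R$. The following are equivalent.*

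**i.** *For some regular Bregman function with zone $M$, iteration (1.2) is well defined and converges to a zero of $V$. This holds from every starting point, for every constant parameter, and for every maximal monotone $V$ that has full domain and a zero.*

**ii.** *Some regular Bregman function on $M$, with some zone, does not cycle in its zone.*

**iii.** *$M$ has constant curvature.*

**Proof.** A smooth monotone field on $M$ is maximal monotone [10], so i implies ii. Up to scale, the only symmetric Hadamard manifold of nonconstant curvature and dimension at most three is $\mathbb H^2\times\mathbb R$. Hence ii implies iii by Theorem 6.2. Finally, iii implies i: in the flat case take $h=\frac12\|x\|^2$ and apply [14], and otherwise rescale the metric and apply Theorem 5.1. ∎

## 7 Conclusion

The method proposed in [13] can be justified on hyperbolic space. The Bregman function $\cosh d(o,\cdot)$ makes its steps well defined, and Fejér monotonicity in the Riemannian distance replaces the three-point identity. On symmetric Hadamard manifolds of dimension at least four and nonconstant curvature, no regular Bregman function works, even for smooth strongly monotone fields and arbitrarily short steps.

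We have not decided the case of $\mathbb H^2\times\mathbb R$, since our resonance needs four dimensions. We have also not treated Bregman functions that are not regular, nor determined which radial functions other than $\cosh d(o,\cdot)$ work on $\mathbb H^n$.

## References

[1] F. Alvarez, J. Bolte, O. Brahic: Hessian Riemannian gradient flows in convex programming, SIAM J. Control Optim. 43 (2004) 477-501.

[2] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329-345.

[3] R.S. Burachik, A.N. Iusem: A generalized proximal point algorithm for the variational inequality problem in a Hilbert space, SIAM J. Optim. 8 (1998) 197-216.

[4] D. Chan, J.S. Pang: The generalized quasi-variational inequality problem, Math. Oper. Res. 7 (1982) 211-222.

[5] J.X. Cruz Neto, I.D. Melo, P.A. Sousa, J.P. Silva: A note on the paper "Proximal point methods for quasiconvex and convex functions with Bregman distances on Hadamard manifolds", J. Convex Anal. 24 (2017) 679-684.

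[6] J. Eckstein: Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res. 18 (1993) 202-226.

[7] O.P. Ferreira, D.S. Gonçalves, M.S. Louzeiro, S.Z. Németh, J. Zhu: A subdifferential characterization via Busemann functions and applications to DC optimization on Hadamard manifolds, arXiv:2602.20931 (2026).

[8] S. Helgason: Differential Geometry, Lie Groups, and Symmetric Spaces, Academic Press, New York (1978).

[9] A. Kristály, C. Li, G. López-Acedo, A. Nicolae: What do 'convexities' imply on Hadamard manifolds?, J. Optim. Theory Appl. 170 (2016) 1068-1074.

[10] C. Li, G. López, V. Martín-Márquez: Monotone vector fields and the proximal point algorithm on Hadamard manifolds, J. Lond. Math. Soc. (2) 79 (2009) 663-683.

[11] S.Z. Németh: Variational inequalities on Hadamard manifolds, Nonlinear Anal. 52 (2003) 1491-1498.

[12] E.A. Papa Quiroz, P.R. Oliveira: Proximal point methods for quasiconvex and convex functions with Bregman distances on Hadamard manifolds, J. Convex Anal. 16 (2009) 49-69.

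[13] E.A. Papa Quiroz, P.R. Oliveira: Proximal methods with Bregman distances to solve VIP on Hadamard manifolds, Optimization Online (2011).

[14] R.T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877-898.

[15] J.A. Sanders, F. Verhulst, J. Murdock: Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, New York (2007).

[16] S. Sharma, S. Reich: A Bregman regularized proximal point method for solving equilibrium problems on Hadamard manifolds, arXiv:2601.13959 (2026).

[17] X. Wang, C. Li, J.-C. Yao: On some basic results related to affine functions on Riemannian manifolds, J. Optim. Theory Appl. 170 (2016) 783-803.
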